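# DYNAMIC PROGRAMMING WITH A SINGLE MARKOV FEEDBACK FOR A DEGENERATE MARKOV-SWITCHING JUMP-DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite horizon control of a Markov-switching jump-diffusion whose data are Lipschitz in the state and Borel in time and control, and whose small jumps are summable, locally uniformly. The diffusion may be controlled and degenerate, and no convexity is assumed. We show that one non-randomized Markov feedback attains the supremum in Bellman's principle, up to an error $\varepsilon(1+|x|^2)$, for all initial data at once. The closed-loop equation has a weak solution from every initial time and state, and *every* weak solution is nearly optimal. Uniqueness of these solutions is not asserted. We apply the result to consumption-investment problems with Lipschitz utilities and non-convex constraints.

**Keywords:** Stochastic optimal control, degenerate jump-diffusion, Markov-switching, feedback synthesis, Baire category.

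**AMS classification:** 93E20, 49L20, 60H10.

## 1. INTRODUCTION

Many systems in engineering and finance are exposed to continuous fluctuations, sudden shocks and changes of regime. Dynamic programming suggests that such a system can be steered by a rule which looks only at the present time, state and regime. Bellman's principle does not by itself supply this rule, because its supremum runs over controls that depend on the initial point and on the whole past.

Azevedo, Pinheiro and Weber [2, Theorem 3.3] established the principle for Markov-switching jump-diffusions with Lipschitz data. Assuming that the value function $V$ is of class $C^{1,2}$, they also obtained the Hamilton-Jacobi-Bellman equation and a verification theorem. The customary next step is to use a maximizer of the Hamiltonian as a feedback. For degenerate systems $V$ need not be smooth, and even when it is, the closed-loop equation may have no solution (Example 4.2).

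Our main result, Theorem 3.8, supplies the missing rule. Suppose that the data are Lipschitz in the state, Borel in the other variables, and that the small jumps are locally uniformly summable. Then for every $\varepsilon>0$ there is one Borel feedback whose closed-loop equation is weakly solvable from every $(s,x,i)$, and all of whose solutions satisfy
$$V(s,x,i)-\varepsilon(1+|x|^2)\le E\Big[\int_s^\tau L\,dt+V(\tau,X_\tau,\alpha_\tau)\Big]\le V(s,x,i)$$
at every stopping time $\tau$.

Our hypotheses are weaker than those of [2], except on one point. In [2] the integral of the jump coefficient against the Lévy measure must exist and be uniformly continuous. We require instead that it converge locally uniformly at the small jumps. This is automatic for finite Lévy measures, but it does not follow from the assumptions of [2].

The classical principle is now known in great generality [11], and it has recently been extended to progressive controls with jumps [22]. The feedback theorems known to us are of three kinds.

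- *Ellipticity.* Nearly optimal Markov controls exist for nondegenerate diffusions. See Krylov [15, Chapter 5], the recent work [8], and [20] for regime switching.
- *Convexity.* For degenerate systems, compactness gives an optimal Markov control together with a selected solution, provided that the set of coefficients is convex or that relaxed controls are allowed [10, 13, 19].
- *Memory.* Without these hypotheses one can hold an action between sampling times [12], or use Krylov's adjoint Markov strategies, which rely on an auxiliary process [16].

The closest statements are deterministic. The patchy feedbacks of Ancona and Bressan [1] and of Bressan and Priuli [5] are nearly optimal along all their trajectories. Their construction uses boundaries that are crossed in one direction only, which noise does not permit. To our knowledge, Theorem 3.8 is new even for a degenerate diffusion with two actions, smooth autonomous coefficients, and no jumps or switching.

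The proof approximates $V$ by a maximum of smooth subsolutions, using Krylov's shaking of the coefficients [17] in the spirit of [3]. Where several subsolutions are tied, we follow the one whose best drift is *smallest*. The argument that this rule survives weak limits adapts an idea of Bressan, Cellina and Colombo [4]. Noise breaks that argument, because a process can stick to the set of ties while its drift points away from it. The main new step excludes this behaviour by prescribing the action on a small, generic set of times. The use of category to remove convexity goes back to the theory of differential inclusions [7], and regularization by an irregular function of time is familiar from [6].

Section 2 describes the setting, and Section 3 proves the main theorem. Section 4 contains an application and two examples, and Section 5 concludes. Appendix A collects standard facts on martingale problems.

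## 2. SETUP AND PROBLEM FORMULATION

Fix $T>0$, a finite set $S$, a generator $(q_{ii'})$ on $S$, and a $\sigma$-finite measure $\nu$ on $\mathbb R^d\setminus\{0\}$. Points of $\mathcal Y=\mathbb R^N\times S$ are written $y=(x,i)$. A *weak admissible control* on $[s,T]$ consists of a filtered probability space, satisfying the usual conditions, which carries:

- (i) a finite-dimensional Brownian motion $W$;
- (ii) a Markov chain $\alpha$ with generator $(q_{ii'})$;
- (iii) a Poisson random measure $\Pi$ with intensity $dt\,\nu(dz)$ and compensated measure $\tilde\Pi$;
- (iv) a predictable process $u$ with values in a set $U$.

The noises are adapted. Given $\mathcal F_t$, the later increments of $W$, those of $\Pi$, and the later path of $\alpha$ are independent and have their standard laws, with the chain starting from $\alpha_t$. The independent Lévy processes of [2] correspond to a measure $\nu$ carried by the coordinate axes.

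The state $Y=(X,\alpha)$ starts from $Y_s=y$ and satisfies
$$dX_t=f(t,Y_{t-},u_t)\,dt+g(t,Y_{t-},u_t)\,dW_t+\int h(t,Y_{t-},u_t,z)\,\tilde\Pi(dt,dz).\tag{1}$$
The objective and the value function are
$$J(s,y;u)=E\Big[\int_s^TL(t,Y_t,u_t)\,dt+\Psi(Y_T)\Big],\qquad V(s,y)=\sup_uJ(s,y;u).$$

We make the following assumptions.

**(A1)** $U$ is a Polish space, and $f,g,h,L,\Psi$ are Borel.

**(A2)** There is $C_0$ such that each $\chi\in\{f,g,h,L,\Psi\}$ satisfies
$$|\chi(t,x,i,u)-\chi(t,x',i,u)|\le C_0|x-x'|,\qquad|\chi(t,0,i,u)|\le C_0,$$
where $h$ is measured in the norm of $L^2(\nu)$.

**(A3)** For every $R$,
$$b_R(\kappa):=\sup_{t,\,|x|\le R,\,i,\,u}\int\big(|h(t,x,i,u,z)|\wedge\kappa\big)\,\nu(dz)\longrightarrow0\quad\text{as }\kappa\downarrow0.$$

Condition (A3) holds if $\nu$ is finite. It also holds if $|h|\le(1+|x|)\bar h(z)$ with $\int(\bar h\wedge1)\,d\nu<\infty$.

Under (A1)–(A2), equation (1) has a unique solution for every admissible control, and for $t\le t'$,
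$$E\Big[\sup_{[t,t']}|X-X_t|^2\,\Big|\,\mathcal F_t\Big]\le C(1+|X_t|^2)(t'-t),\qquad P\big(\alpha\text{ jumps in }(t,t']\,\big|\,\mathcal F_t\big)\le C(t'-t).\tag{2}$$
Moreover $|J|\le C(1+|x|)$, and $J$ is Lipschitz in $x$, uniformly in $s$ and $u$.

A *feedback* is a Borel map $\varphi:[0,T]\times\mathcal Y\to U$. A *closed-loop solution* is a weak admissible control, together with its state, such that $u_t=\varphi(t,Y_{t-})$. An *action* is a Borel map $a:[0,T]\to U$. A function of $(t,y)$ is *Carathéodory* if it is Borel in $t$ and continuous in $y$.

A *test function* on a compact time interval is a continuous function $F(t,y)$ which is $C^{1,2}$ on each closed interval of a finite partition, with $F_x$, $F_{xx}$ and $F_t/(1+|x|)$ bounded. For an action $a$ we evaluate the coefficients at $(t,y,a(t))$ and put
$$\mathcal D^aF=F_t+\Big\langle F_x,\,f-\int h\,d\nu\Big\rangle+\tfrac12\operatorname{tr}(gg^TF_{xx}),$$
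$$\mathcal N^aF=\int\big[F(t,x+h,i)-F(t,x,i)\big]\,d\nu+\sum_{i'\ne i}q_{ii'}\big[F(t,x,i')-F(t,x,i)\big].$$
The generator is $\mathcal G^a=\mathcal D^a+\mathcal N^a$.

Apply the inequality $|v|\le|v|\wedge\kappa+|v|^2/\kappa$ to $h$ and to its increments in $x$. By (A2)–(A3), $h$ is then locally bounded and continuous in $x$ as an element of $L^1(\nu)$. Hence $\mathcal D^aF$ and $\mathcal N^aF$ are Carathéodory and bounded on bounded sets. For $\mathcal N^aF$ it suffices that $F$ be continuous, and Lipschitz in $x$. Taylor's formula gives $|\mathcal G^aF|\le C(1+|x|^2)$. If $F$ has compact support, then $\mathcal G^aF$ is bounded, because $\nu(|h|\ge|x|/2)\le C$ for large $|x|$.

## 3. DYNAMIC PROGRAMMING PRINCIPLE AND FEEDBACK SYNTHESIS

### 3.1. The value function and smooth subsolutions

For an action $a$ and a function $G$ that is Lipschitz in $x$, let
$$\mathcal P^a_{t,t'}G(y)=E\Big[\int_t^{t'}L\,dr+G(Y_{t'})\Big],$$
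where $Y$ starts from $y$ at time $t$ and uses $a$. Given actions $a_1,a_2,\dots$ and the grid $t_p=p2^{-n}T$, define
$$v_n(T,\cdot)=\Psi,\qquad v_n(t,\cdot)=\max_{k\le n}\mathcal P^{a_k}_{t,t_{p+1}}v_n(t_{p+1},\cdot)\quad(t_p\le t<t_{p+1}).$$
The first lemma is classical in substance. We include a proof because our data are only Borel in $(t,u)$.

**Lemma 3.1.** *Let (A1)–(A2) hold. Then $|v_n|\le C(1+|x|)$, and the actions can be chosen so that $v_n\to V$ uniformly on bounded sets. Moreover*
$$|V(t,x,i)-V(t',x',i)|\le C\big(|x-x'|+(1+|x|)|t-t'|^{1/2}\big),\tag{3}$$
*and $V(t,Y_t)+\int_s^tL\,dr$ is a supermartingale for every admissible control.*

*Proof.* Let $\Theta(t,u)$ list the values of $(f,g,h,L)(t,y,u)$ for $y\in\mathbb Q^N\times S$. This is a Borel map into a Polish product space. For each set $O$ of a countable base, the Jankov–von Neumann theorem gives a Lebesgue measurable selector of $\{(t,u):\Theta(t,u)\in O\}$ over its projection on $[0,T]$. Extend it by a constant and make it Borel by changing it on a null set. We obtain actions $a_k$ such that $\{\Theta(t,a_k(t))\}_k$ is dense in $\Theta(t,U)$ for almost every $t$.

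Call a control *$n$-simple* if on each interval $(t_p\vee s,t_{p+1}]$ it equals $a_k$, for an index $k\le n$ that is $\mathcal F_{t_p\vee s}$-measurable. Given $u$, take the first $k$ for which $\Theta(t,a_k(t))$ lies within a prescribed distance of $\Theta(t,u_t)$. This index is predictable, so it can be approximated in measure by dyadic step processes. Thus there are simple controls $u^n$ with $\Theta(t,u^n_t)\to\Theta(t,u_t)$ in $dt\otimes P$-measure. By (A2), dominated convergence and Gronwall's lemma, $E\sup|X^n-X|^2\to0$ and the rewards converge in $L^1$.

For an $n$-simple control, the Markov property shows that $v_n(t,Y_t)+\int_s^tL\,dr$ is a supermartingale along $s$ and the grid. It is a martingale if a maximizing index is used at each step. Therefore $v_n$ is the maximum of $J$ over the $n$-simple controls on any given space. It follows that the $v_n$ have uniform linear growth, are uniformly Lipschitz in $x$, and increase to $V$.

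The martingale property and (2) give
$$|v_n(t,y)-v_n(t',y)|\le C(1+|x|)(t'-t)^{1/2}$$
whenever $t'>t$ is a grid point. This yields (3) and the locally uniform convergence. Finally, pass to the limit in the supermartingale inequality, first from $v_n$ to $V$, and then from simple to arbitrary controls. Right continuity extends it from dyadic times to all times. ∎

From now on (A1)–(A3) are in force.

**Lemma 3.2.** *Let $I=[t_0,t_1]\subset[0,T]$, let $a$ be an action, let $G$ be Lipschitz in $x$, and let $\delta,R>0$. There are a test function $w$ on $I$ and a Borel function $\rho\ge0$ with $\int_I\rho\,dt\le\delta$ such that*
$$|w(t,y)-\mathcal P^a_{t,t_1}G(y)|\le\delta(1+|x|)\quad\text{on }I\times\mathcal Y,$$
$$\mathcal G^aw(t,y)+L(t,y,a(t))\ge-\rho(t)\quad\text{for }|x|\le R.$$

*Proof.* Consider an auxiliary problem with horizon $t_1$, terminal reward $G$ and controls $\xi$ in the ball $|\xi|\le\delta'$. Its coefficients and running reward are evaluated at $(t,x+\xi,i,a(t))$, and its objective is *minimized*. By Gronwall's lemma its value $\underline w$ is within $C\delta'$ of $\mathcal P^a_{t,t_1}G$. Lemma 3.1, applied to the negatives of the rewards, gives (3) and the submartingale property for $\underline w$.

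For constant $\xi$, the process $X+\xi$ solves (1) with the action $a$. Let $\bar w$ be the average of $\underline w(t,x-\xi,i)$ against a smooth probability density supported in the ball. Then
$$\bar w(t',\cdot)\le\mathcal P^a_{t',t''}\bar w(t'',\cdot)\qquad(t'\le t'').\tag{4}$$
The $x$-derivatives of $\bar w$ of orders one to three are bounded and jointly continuous.

Regard $\bar w(t',\cdot)$ as a time-independent test function, and set
$$H(t,t',y)=\mathcal G^a[\bar w(t',\cdot)](t,y)+L(t,y,a(t)).$$
Then $|H|\le C(1+|x|^2)$, and $H$ is uniformly continuous in $(t',y)$ on bounded sets, uniformly in $t$. For the compensated jump term this follows from Taylor's formula and (A2), since jumps larger than $M$ contribute $O(1/M)$.

Let $w$ be the piecewise affine interpolation in time of $\bar w$ on a grid of mesh $\Delta$. On a cell $[t',t'']$, (4), Itô's formula and (2) give
$$w_t(t,y)\ge-\frac1\Delta E\int_{t'}^{t''}H(r,t'',Y_r)\,dr=-\frac1\Delta\int_{t'}^{t''}H(r,r,y)\,dr+o(1)$$
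as $\Delta\to0$, uniformly over the cells and over $|x|\le R$. The remaining terms of $\mathcal G^aw+L$ equal $H(t,t,y)+o(1)$. The map $t\mapsto H(t,t,\cdot)$ is bounded and Borel with values in $C(\{|x|\le R\}\times S)$, so its cell averages converge to it in $L^1(I)$. Hence we may take $\int_I\rho\,dt\to0$ as $\Delta\to0$. Also $|w-\bar w|\le C(1+|x|)\Delta^{1/2}$. It remains to choose first $\delta'$ and then $\Delta$ small. ∎

### 3.2. Two generic functions of time

In this subsection and the next we fix $I=[t_0,t_1]$, actions $a_1,\dots,a_m$ and test functions $w_1,\dots,w_m$. A subscript $k$ on a coefficient or an operator refers to the action $a_k$.

A *relaxed process* starting at $s\in I$ is a càdlàg adapted process $Y$ with $E|X_s|^2<\infty$, together with progressive probability weights $\lambda_t(1),\dots,\lambda_t(m)$, such that
$$F(t,Y_t)-\int_s^t\sum_k\lambda_r(k)\,\mathcal G_kF(r,Y_r)\,dr$$
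is a martingale on $[s,t_1]$ for every compactly supported test function $F$. We put $Y_t=Y_s$ for $t<s$. The properties we need are in Appendix A. We write $|A|$ for the $dt\otimes P$-measure of a set $A$.

Let $\psi$ range over the differences $w_j-w_l$. Write $\psi[t]=\psi(t,Y_t)$ and
$$\sigma^\psi_r(t,y)=\Big(\int_t^{t+r}\sum_k|g_k^T\psi_x|^2(t',y)\,dt'\Big)^{1/2}.$$
This function is continuous in $y$. It measures the noise available across $\{\psi=0\}$ during a time $r$. With $\sigma=\sigma_r^\psi(t,Y_t)$, define
$$\Sigma_R(Y;r,K,\kappa)=\sum_\psi E\int_s^{t_1-r}\mathbf 1_{\{\psi[t]=0,\ |X_t|\le R\}}\Big(\mathbf 1_{\{\sigma\ge Kr\}}+\mathbf 1_{\{\sigma\le Kr\}}\frac{|\psi[t+r]|\wedge\kappa}{r}\Big)dt,$$
which is understood to be zero if $s\ge t_1-r$.

For fixed parameters, the integrand is a bounded upper semicontinuous function of $(Y_t,Y_{t+r})$. By Fatou's lemma, $\Sigma_R$ is therefore upper semicontinuous when $s$ converges and the law of $Y$ converges weakly on the Skorokhod space.

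**Lemma 3.3.** *For each $R$ there is a constant $C_R$, independent of the process, with the following property. Put $\beta_R(\kappa)=C_R(b_{R+1}(\kappa)+\kappa)$. If a relaxed process satisfies $\lambda(k)\ge\theta$ a.e. for all $k$ and some $\theta>0$, then there is $K$ such that*
$$\limsup_{r\downarrow0}\Sigma_R(Y;r,K,\kappa)<\beta_R(\kappa)\qquad(0<\kappa\le1).$$

*Proof.* Fix $\psi$. Since translations are continuous in $L^1(dt)$,
$$\pi(r):=\big|\{s\le t\le t_1-r,\ \psi[t]=0,\ \psi[t+r]\ne0\}\big|\longrightarrow0.\tag{5}$$

Fix $t$, work on the event $\{\psi[t]=0,\ |X_t|\le R\}$, and write $E_t$ and $P_t$ for conditioning on $\mathcal F_t$. Let $\tau$ be the first time after $t$ at which $\alpha$ jumps or $|X-X_t|>1$, capped at $t+r$. By (2), $P_t(\tau<t+r)\le Cr$. Lemma A.1 gives
$$\psi[\tau]=D+M+Z,$$
where $|D|\le C_1r$, $M$ is the increment of a continuous martingale, and $Z$ is the sum of the jumps. The map $v\mapsto|v|\wedge\kappa$ is subadditive, so
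$$E_t\big[|Z|\wedge\kappa\big]\le C\big(b_{R+1}(\kappa)+\kappa\big)r.\tag{6}$$
Taking $\kappa=r$ shows that $P_t(|Z|>r)\to0$ uniformly. None of these constants depends on the process.

Put $\Xi^2=\int_t^\tau|X_{t'}-X_t|^2dt'$, so that $E_t\Xi^2\le Cr^2$. Each $g_k^T\psi_x$ is locally Lipschitz in $x$, uniformly in time. Since $\theta\le\lambda(k)\le1$, Minkowski's inequality gives
$$\langle M\rangle^{1/2}\le\sigma+C\Xi,\qquad\langle M\rangle^{1/2}\ge\sqrt\theta\,(\sigma-C\Xi)\ \text{ on }\{\tau=t+r\}.\tag{7}$$

*The case $\sigma\ge Kr$.* If $K$ exceeds some constant $K_0\ge1$ and $r$ is small, then $\langle M\rangle\ge\theta\sigma^2/4$ with conditional probability at least $1/2$. The Burkholder–Davis–Gundy and Doob inequalities give $E_t|M|^{3/2}\ge c_\theta\sigma^{3/2}$, while $E_tM^2\le C\sigma^2$. By Hölder's inequality,
$$E_t|M|^{3/2}\le(\eta\sigma)^{3/2}+(E_tM^2)^{3/4}\,P_t(|M|>\eta\sigma)^{1/4}.$$
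Hence $P_t(|M|>\eta\sigma)\ge\eta$ for some $\eta>0$ independent of $K\ge K_0$.

Choose $K\ge K_0$ with $\eta K\ge C_1+1$ for every $\psi$. Then $\psi[t+r]\ne0$ on the event $\{|M|>\eta\sigma,\ |Z|\le r,\ \tau=t+r\}$. Thus $P_t(\psi[t+r]\ne0)\ge\eta/2$ for small $r$. The first part of $\Sigma_R$ receives at most $2\pi(r)/\eta$ from $\psi$, and this tends to zero by (5).

*The case $\sigma\le Kr$.* Now (7) gives $E_t|D+M|^2\le C_Kr^2$. We also have
$$|\psi[t+r]|\wedge\kappa\le|D+M|\,\mathbf 1_{\{\psi[t+r]\ne0\}}+|Z|\wedge\kappa+\kappa\mathbf 1_{\{\tau<t+r\}}.$$
By the Cauchy–Schwarz inequality and (6), the second part of $\Sigma_R$ receives at most $C_K'\pi(r)^{1/2}+C(b_{R+1}(\kappa)+\kappa)$ from $\psi$. Let $r\to0$ and sum over $\psi$. ∎

The hypothesis $\lambda(k)\ge\theta$ cannot hold for a non-randomized control when $m\ge2$. We now transfer a sufficient part of the conclusion to such controls.

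Call $Y$ *non-sticky* if, for all integers $R,n\ge1$, there are arbitrarily small $r>0$ such that
$$\Sigma_R(Y;r,K,1/n)<\beta_R(1/n)\quad\text{for some }K=K(r).$$
A *schedule* is a Borel map $e:I\to\{0,1,\dots,m\}$. A relaxed process *obeys* $e$ if $\lambda_t(e(t))=1$ a.e. on $\{t\ge s,\ e(t)\ne0\}$.

**Lemma 3.4.** *For every $\delta>0$ there is a schedule $e$ with $\operatorname{Leb}\{e\ne0\}<\delta$ such that every relaxed process obeying $e$ is non-sticky.*

*Proof.* Modulo null sets, the schedules form a complete metric space for the distance $\operatorname{Leb}\{e\ne e'\}$. Fix integers $M,R,n,\ell\ge1$. Let $\mathcal B$ be the set of schedules obeyed by some relaxed process with $E|X_s|^2\le M$ and
$$\Sigma_R(Y;r,K,1/n)\ge\beta_R(1/n)\quad\text{for all }r<1/\ell\text{ and all }K.\tag{8}$$
By Baire's theorem it suffices to prove that each of these countably many sets is nowhere dense.

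Suppose that $\mathcal B$ is dense in the ball of centre $e_0$ and radius $2m\theta(t_1-t_0)$, where $0<\theta<1/m$. For $p\in\mathbb N$, let $e_p(t)=k$ if the fractional part of $pt$ lies in $[(k-1)\theta,k\theta)$ with $1\le k\le m$. Let $e_p(t)=e_0(t)$ otherwise.

For large $p$ the schedule $e_p$ lies in the ball. Hence there are $e_p'\in\mathcal B$ whose distance from $e_p$ tends to zero. Let $Y^p$ be processes witnessing that $e'_p\in\mathcal B$. By Lemma A.2 a subsequence converges to a relaxed process $Y$. The indicator of each of the $m$ periodic sets converges weakly to $\theta$, so the limit satisfies $\lambda(k)\ge\theta$ for all $k$.

Lemma 3.3 gives $K$ and $r<1/\ell$ with $\Sigma_R(Y;r,K,1/n)<\beta_R(1/n)$. By upper semicontinuity, this contradicts (8) for $Y^p$ with $p$ large. ∎

The second function of time will break ties between actions.

**Lemma 3.5.** *Let finitely many Carathéodory functions $\chi$ and a number $\delta>0$ be given. There is a Borel function $c:I\to[0,\delta]$ such that $\chi(t,Y_t)\ne c(t)$ a.e., for every $\chi$ and every relaxed process.*

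*Proof.* By the tightness in Lemma A.2, one $\sigma$-compact set of paths carries the laws of all relaxed processes. The map that sends a path $y(\cdot)$ to $\chi(\cdot,y(\cdot))$ is continuous into $L^0(I)$. We apply Baire's theorem in $L^1(I;[0,\delta])$. It suffices to show that, for compact $\mathcal C\subset L^0(I)$ and $n\ge1$, the set
$$\big\{c:\ \operatorname{Leb}\{c=\gamma\}\ge1/n\text{ for some }\gamma\in\mathcal C\big\}$$
is nowhere dense.

This set is closed, because $\operatorname{Leb}\{c=\gamma\}$ is upper semicontinuous under convergence in measure. Given $c_0$ and $0<\eta<1$, put
$$c_p(t)=(1-\eta)c_0(t)+\eta\delta\operatorname{frac}(pt).$$
If infinitely many $c_p$ belonged to the set, we could assume that their witnesses $\gamma_p$ converge to some $\gamma$. Under normalized Lebesgue measure, $c_p-\gamma_p$ would converge in law to $(1-\eta)c_0-\gamma+\eta\delta\xi$, where $\xi$ is an independent uniform variable. This law has no atom at zero, which contradicts $\operatorname{Leb}\{c_p=\gamma_p\}\ge1/n$. Since $|c_p-c_0|\le\eta\delta$, the set has empty interior. ∎

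### 3.3. Construction of the feedback

Let $w=\max_jw_j$, and call $j$ *active* at $(t,y)$ if $w_j(t,y)=w(t,y)$. Take $e$ from Lemma 3.4 and define
$$\mathcal H_{jk}(t,y)=\mathcal D_kw_j+\mathcal N_kw+L_k+\frac km\,c(t).\tag{9}$$
The nonlocal operator acts here on $w$, so its contribution does not depend on $j$.

For $k\ne k'$, the equation $\mathcal H_{jk}=\mathcal H_{jk'}$ has the form $c(t)=\chi(t,y)$, with $\chi$ Carathéodory. We take $c$ from Lemma 3.5. Then, along every relaxed process and for every $j$, the maximizer of $k\mapsto\mathcal H_{jk}(t,Y_t)$ is a.e. unique.

Resolving all ties in favour of the least index, put
$$k^*(t,y,j)=\begin{cases}e(t),&e(t)\ne0,\\ \arg\max_k\mathcal H_{jk}(t,y),&e(t)=0,\end{cases}\qquad l^*(t,y)=\mathop{\arg\min}_{j\text{ active}}\ \max_k\mathcal H_{jk}(t,y).$$
The feedback on $I$ is
$$\varphi(t,y)=a_{k(t,y)}(t),\qquad k(t,y)=k^*\big(t,y,l^*(t,y)\big).\tag{10}$$

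**Proposition 3.6.** *For every $s\in I$ and every initial law with a finite second moment, the feedback (10) has a closed-loop solution on $[s,t_1]$.*

*Proof. Step 1: approximation.* Divide $[s,t_1]$ into $2^n$ equal intervals. At the left endpoint $t'$ of each, let $j$ be the least index active at $(t',Y^n_{t'})$. During that interval use the action with index $k^*(t,Y^n_{t'},j)$. This defines $Y^n$ recursively. Let $\mu^n_t(j,k)$ be the indicator of the pair in use at time $t$.

By Lemma A.2, a subsequence converges to $(Y,\mu)$. Here $Y$ is a relaxed process with the given initial law and with weights $\lambda_t(k)=\sum_j\mu_t(j,k)$. It obeys $e$, so it is non-sticky.

At every continuity time $t$ of $Y$, the most recently sampled value of $Y^n$ converges to $Y_t$. The $w_j$ are continuous and the $\mathcal H_{jk}$ are Carathéodory. Therefore, almost everywhere,
$$\mu_t(j,k)>0\ \Longrightarrow\ j\text{ is active at }(t,Y_t),\text{ and if }e(t)=0\text{ then }k\text{ maximizes }\mathcal H_{j\cdot}(t,Y_t).\tag{11}$$

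*Step 2: the drift on the set of ties.* Fix $l$. We claim that
$$\Gamma_t:=\sum_{j,k}\mu_t(j,k)\,\mathcal D_k(w_j-w_l)(t,Y_t)\le0\quad\text{a.e. where }l\text{ is active}.\tag{12}$$
Fix an integer $R$ and $\eta>0$. Let $A$ be the progressive set on which $l$ is active, $|X_t|\le R$, $\Gamma_t\ge\eta$, and $w_j\le w-\eta$ for every inactive $j$. It suffices to prove that $|A|=0$.

Let $\kappa$ be the reciprocal of an integer, and put $\beta=\beta_R(\kappa)$. Choose a smooth nondecreasing function $\Phi$ which is the identity near zero, is constant on two half-lines, and satisfies $|\Phi(v)|\le|v|\wedge\kappa$. Choose $\zeta\in C_c^\infty(\mathbb R^N;[0,1])$ equal to one for $|x|\le R+1$. Put
$$F_j=\zeta\,\Phi(w_j-w_l),\qquad F=\max_jF_j=\zeta\,\Phi(w-w_l).$$

At a sampling time, $F$ equals $F_j$ for the chosen index $j$, and $F\ge F_j$ everywhere. Apply Itô's formula to $F_j$ on each sampling interval, and then use Lemma A.2. It follows that
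$$F(t,Y_t)-\int_s^t\gamma_{t'}\,dt',\qquad\gamma_t=\sum_{j,k}\mu_t(j,k)\,\mathcal G_kF_j(t,Y_t),$$
is a submartingale.

If $j$ and $l$ are both active and $|x|\le R$, then $\mathcal D_kF_j=\mathcal D_k(w_j-w_l)$. At such a point (A3) gives $|\mathcal N_kF_j|\le C\beta$, with $C$ independent of $\kappa$. By (11),
$$\gamma_t\ge\eta-C\beta\quad\text{a.e. on }A.\tag{13}$$

Take $r$ and $K$ with $\Sigma_R(Y;r,K,\kappa)<\beta$. Let $A_r$ be the part of $A$ on which $t\le t_1-r$ and $\sigma_r^{w_j-w_l}(t,Y_t)<Kr$ for every active $j$. The first part of $\Sigma_R$ gives $|A_r|\ge|A|-r-\beta$. On $A_r$ we have $F(t,Y_t)=0$ and
$$F(t+r,Y_{t+r})\le\sum_{j\text{ active at }t}\big|(w_j-w_l)[t+r]\big|\wedge\kappa\ +\ \kappa\sum_{j\text{ inactive at }t}\mathbf 1_{\{(w_j-w_l)[t+r]>0\}}.$$
Each event in the last sum requires an increment larger than $\eta$. By (2), its conditional probability is at most $C_\eta r$. The submartingale property and the second part of $\Sigma_R$ now give
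$$E\int\mathbf 1_{A_r}(t)\Big(\frac1r\int_t^{t+r}\gamma_{t'}\,dt'\Big)dt\le\beta+C'_\eta\kappa.$$

Since $Y$ is non-sticky, we may let $r\to0$ with $\kappa$ fixed. The averages of the bounded process $\gamma$ converge to $\gamma$ in $L^1(dt\otimes P)$. If $C\beta<\eta$, then (13) yields
$$(\eta-C\beta)(|A|-\beta)\le\beta+C'_\eta\kappa.$$
Letting $\kappa\to0$ gives $|A|=0$, and (12) follows.

*Step 3: identification of the control.* Consider a point $(t,\omega)$ with $e(t)=0$, outside the null sets above, and take $l=l^*(t,Y_t)$. If $\mu_t(j,k)>0$, then (11) and the definition of $l^*$ give
$$\mathcal H_{jk}=\max_{k'}\mathcal H_{jk'}\ \ge\ \max_{k'}\mathcal H_{lk'}\ \ge\ \mathcal H_{lk}.\tag{14}$$
By (9) and (12),
$$\sum_{j,k}\mu_t(j,k)(\mathcal H_{jk}-\mathcal H_{lk})=\Gamma_t\le0.$$
Thus equality holds throughout (14), and $k$ maximizes $\mathcal H_{l\cdot}$. This maximizer is unique, so $\lambda_t$ is the point mass at $k(t,Y_t)$. The same is true when $e(t)\ne0$, because $Y$ obeys $e$.

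Hence $Y$ solves the closed-loop martingale problem, and Lemma A.1 gives a closed-loop solution. ∎

**Proposition 3.7.** *Every closed-loop solution of (10) with $E|X_s|^2<\infty$ satisfies, for every stopping time $\tau$ with values in $[s,t_1]$,*
$$E\big[w(\tau,Y_\tau)-w(s,Y_s)\big]\ge E\int_s^\tau\big(\mathcal D_{k_t}w_{l_t}+\mathcal N_{k_t}w\big)(t,Y_{t-})\,dt,$$
*where $k_t=k(t,Y_{t-})$ and $l_t=l^*(t,Y_{t-})$.*

*Proof.* The process $Z^j_t=(w-w_j)(t,Y_t)$ is a nonnegative semimartingale. By the Meyer–Tanaka formula [21, Chapter IV],
$$\int_s^t\mathbf 1_{\{Z^j_{r-}=0\}}\,dZ^j_r-\sum_{s<r\le t}\mathbf 1_{\{Z^j_{r-}=0\}}Z^j_r$$
is half of its local time at zero, and is therefore nondecreasing. The index $l_t$ is predictable, and $Z^{l_t}_{t-}=0$. Hence
$$w(\tau,Y_\tau)-w(s,Y_s)\ge\sum_j\int_s^\tau\mathbf 1_{\{l_t=j\}}\,dw_j(t,Y_t)+\sum_{s<t\le\tau}Z^{l_t}_t.$$
By Itô's formula and the compensation formula, the expectation of the right side is
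$$E\int_s^\tau\big[\mathcal G_{k_t}w_{l_t}+\mathcal N_{k_t}(w-w_{l_t})\big](t,Y_{t-})\,dt.$$
This is the stated integral. ∎

### 3.4. The main theorem

**Theorem 3.8 (Dynamic programming principle with a single feedback).** *Assume (A1)–(A3), and let $\varepsilon>0$. There are finitely many actions $a_1,\dots,a_m$ and a feedback with $\varphi(t,y)\in\{a_1(t),\dots,a_m(t)\}$ such that, for every $s\in[0,T]$ and every $y=(x,i)\in\mathcal Y$:*

*(i) there is a closed-loop solution starting from $(s,y)$;*

*(ii) every such solution, and every stopping time $\tau$ of its filtration with values in $[s,T]$, satisfy*
$$V(s,y)-\varepsilon(1+|x|^2)\le E\Big[\int_s^\tau L\big(t,Y_t,\varphi(t,Y_t)\big)\,dt+V(\tau,Y_\tau)\Big]\le V(s,y).\tag{15}$$

The upper bound holds for all admissible controls. Taking $\tau$ deterministic and letting $\varepsilon\to0$ therefore recovers the conclusion of [2, Theorem 3.3].

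*Proof.* The supermartingale of Lemma 3.1 is right-continuous and is dominated by $C(1+X^*)$, where $X^*=\sup_t|X_t|$. By optional sampling, the middle term of (15) lies between $J$ and $V$. It remains to prove (i) and the bound $J\ge V-\varepsilon(1+|x|^2)$.

Since $V-J\le C(1+|x|)$, this bound is automatic when $|x|$ exceeds some $R_0$. Choose $n$ with $v_n\ge V-\varepsilon/3$ for $|x|\le R_0$, and put $m=n$. Let $R>R_0$ and $\delta>0$ be numbers to be chosen below.

On each cell $I=[t_p,t_{p+1}]$ of the grid, apply Lemma 3.2 to $G=v_n(t_{p+1},\cdot)$ and to each $a_j$ with $j\le m$. We obtain $w_j$ and $\rho_j$, and the function $w=\max_jw_j$ satisfies
$$|w-v_n|\le\delta(1+|x|)\quad\text{on }I\times\mathcal Y.\tag{16}$$
Let $B$ bound all the functions $|\mathcal D_kw_j+\mathcal N_kw+L_k|$ for $|x|\le R$. Define $\varphi$ on the cell by (10), with $0\le c\le\delta$ and $B\operatorname{Leb}\{e\ne0\}\le\delta$. Its values at the grid points are immaterial. Assertion (i) follows from Proposition 3.6 by concatenation (Lemma A.1).

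If $l$ is active, then $\mathcal N_lw\ge\mathcal N_lw_l$. When $e(t)=0$, the indices $k=k(t,y)$ and $l=l^*(t,y)$ satisfy $\mathcal H_{lk}\ge\mathcal H_{ll}$. For $|x|\le R$ it follows that
$$\mathcal D_kw_l+\mathcal N_kw+L_k\ge\mathcal G_lw_l+L_l-\delta\ge-\sum_j\rho_j(t)-\delta.$$
When $e(t)\ne0$, the left side is at least $-B$.

Now take any closed-loop solution with $|x|\le R_0$, and let $\tau_R=\inf\{t\ge s:|X_t|>R\}\wedge T$. Apply Proposition 3.7 on each cell up to $\tau_R$. Replace $w$ by $v_n$ using (16), and add over the cells. This gives
$$E\Big[v_n(\tau_R,Y_{\tau_R})+\int_s^{\tau_R}L\,dt\Big]\ge v_n(s,y)-2^n\delta\big(m+T+1+2E(1+X^*)\big).$$
By (2), the left side differs from $J$ by at most
$$CE\big[(1+X^*)\mathbf 1_{\{X^*\ge R\}}\big]\le C'(1+R_0^2)/R\qquad(R\ge1).$$
The constant $C'$ and the bound on $E(1+X^*)$ do not depend on the feedback. Choose $R$ and $\delta$ so that each of these two errors is at most $\varepsilon/3$. Then $J\ge V(s,y)-\varepsilon$ for $|x|\le R_0$. ∎

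## 4. APPLICATION TO CONSUMPTION-INVESTMENT PROBLEMS

### 4.1. Non-convex constraints

Consider the market of [2, Section 4]. An agent holds the fraction $u^1$ of her wealth in the risky asset and consumes at the rate $u^2X$. Her wealth satisfies
$$dX_t=X_{t-}\Big[\big(r+u^1_t(\mu-r)-u^2_t\big)dt+u^1_t\sigma\,dW_t+u^1_t\int h_0\,\tilde\Pi(dt,dz)\Big].$$
Here $r,\mu,\sigma$ are bounded Borel functions of time and regime. The Borel function $h_0(t,i,z)>-1$ satisfies $|h_0|\le\bar h(z)$ for some $\bar h\in L^1(\nu)\cap L^2(\nu)$.

The pair $(u^1,u^2)$ ranges over an arbitrary compact set $U\subset[0,1]\times[0,\infty)$, for example a finite menu of plans. The running reward is $L=\ell(t,u^2x,i)$. We assume that $\ell$ and $\Psi$ are Borel, uniformly Lipschitz in their real argument, and bounded when that argument is zero. They need not be concave.

**Corollary 4.1.** *Under these assumptions, for every $\varepsilon>0$ there is one $U$-valued rule, depending only on time, wealth and regime, whose wealth equation has a weak solution from every $(s,x,i)$. Every such solution has expected utility at least $V(s,x,i)-\varepsilon(1+x^2)$.*

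*Proof.* Conditions (A1)–(A3) hold, so Theorem 3.8 applies with $\tau=T$. ∎

The diffusion here degenerates whenever the agent leaves the risky asset. The power and logarithmic utilities treated in [2] are not Lipschitz at zero, and the corollary does not cover them.

### 4.2. Two simple examples

In both examples $N=1$, there is one regime, $g=h=0$ and $f=u$.

**Example 4.2.** Let $U=\{-1,1\}$, $\Psi=0$ and $L=-\ell(x)$, where $\ell(x)=\sqrt{1+x^2}-1$. Then
$$V(t,x)=-\int_{(|x|-T+t)^+}^{|x|}\ell(v)\,dv,$$
which is of class $C^2$. For $t<T$ and $x\ne0$, the Hamiltonian has the unique maximizer $-\operatorname{sgn}x$. A closed-loop solution from zero would have to stay at zero, which is impossible with $|\dot X|=1$. Thus the classical recipe fails although $V$ is smooth. No optimal control exists from zero either, so Theorem 3.8 is false for $\varepsilon=0$.

**Example 4.3.** Let $U=[-1,1]$, $L=0$ and $\Psi=|x|$, so that $V(t,x)=|x|+T-t$. If $\varphi$ is Carathéodory, we can solve $\dot X=\varphi(t,X)$ backwards from $X_T=0$. The resulting trajectory starts in $[-T,T]$ and loses at least $T$. Hence, for $\varepsilon<T/(1+T^2)$, the feedback of Theorem 3.8 cannot be continuous in $x$, even though $U$ is convex.

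## 5. CONCLUSION AND OUTLOOK

For Lipschitz data and locally uniformly summable small jumps, one memoryless, non-randomized feedback realizes Bellman's principle up to the error $\varepsilon(1+|x|^2)$, from all initial data and along all closed-loop solutions. Ellipticity, convexity and smoothness of the value function are not needed.

Three questions remain open. We do not know whether the feedback can also be chosen so that its solutions are unique in law. Condition (A3) enters through (6), (9) and (13), and jumps of infinite variation would need a different argument. Finally, the functions $e$ and $c$ come from Baire's theorem, and an explicit construction would be needed for computation.

## APPENDIX A. MARTINGALE PROBLEMS

We use the notation of Section 3.2.

**Lemma A.1.** *A relaxed process is a semimartingale, and it satisfies (2), also at stopping times. Its jumps occur by $x\mapsto x+h_k$ with intensity $\lambda_t(k)\,\nu(dz)\,dt$, and by $i\mapsto i'$ with intensity $q_{ii'}\,dt$. For every test function $\psi$,*
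$$\psi[t]=\psi[s]+\int_s^t\sum_k\lambda_r(k)\,\mathcal D_k\psi(r,Y_r)\,dr+M_t+\sum_{s<r\le t}\Delta\psi[r],$$
*where $M$ is a continuous local martingale with $d\langle M\rangle_t=\sum_k\lambda_t(k)|g_k^T\psi_x|^2(t,Y_t)\,dt$.*

*If $\lambda_t$ is a.e. the point mass at a Borel function $k(t,Y_t)$, then $Y$ has the law of a closed-loop solution for the feedback $a_{k(t,y)}(t)$. Such laws on consecutive intervals can be concatenated when their marginals at the common endpoint agree.*

The first part follows from the characterization of semimartingales by martingale problems and from Itô's formula [14, Theorems II.2.42 and I.4.57], together with the inequalities of Doob and Gronwall. The jumps are absolutely summable by (A3).

The second part is the equivalence between martingale problems and weak solutions of equations with Borel coefficients [14, Theorem III.2.26], [18]. To apply it, embed $S$ in $\mathbb R$ and drive each transition of $\alpha$ by a separate Poisson process. Concatenation is performed by conditioning the second law on its initial point.

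**Lemma A.2.** *For each $M$, the laws of the relaxed processes with $E|X_s|^2\le M$ are tight on $D(I;\mathcal Y)$.*

*Let $Y^n$ be such processes, starting at $s_n$, and let $\mu^n_t(j,k)$ be progressive probability weights whose second marginal is $\lambda^n_t$. Along a subsequence, $s_n\to s$ and, on a common probability space, almost surely $Y^n\to Y$ in $D(I;\mathcal Y)$ and $\mu^n\to\mu$ weakly in $L^2(I)$. The limit is a relaxed process for the filtration generated by $Y$ and $\int\mu\,dt$, and $Y^n_{s_n}\to Y_s$.*

*Let $F$ be bounded and continuous, and let the $\gamma_{jk}$ be bounded and Carathéodory. Suppose that, for each pair of times in a dense subset of $(s,t_1]$ containing $t_1$, the process*
$$F(t,Y^n_t)-\int_{s_n}^t\sum_{j,k}\mu^n_r(j,k)\,\gamma_{jk}(r,Y^n_r)\,dr$$
*satisfies the submartingale inequality for all large $n$. Then the corresponding limit process is a submartingale on $[s,t_1]$.*

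*Proof.* Tightness follows from (2) and Aldous's criterion [14, Theorem VI.4.5]. The weights, extended arbitrarily before $s_n$, range over a weakly compact metrizable set. The theorems of Prokhorov and Skorokhod give the subsequence.

By (2) the limit has no fixed time of discontinuity, so $Y^n_t\to Y_t$ a.s. for each $t$. In particular $Y^n_{s_n}=Y^n_{t_0}\to Y_{t_0}=Y_s$. Also $\gamma_{jk}(\cdot,Y^n)\to\gamma_{jk}(\cdot,Y)$ strongly in $L^2(I)$, so the integrals converge.

Multiply an increment by a bounded nonnegative continuous function of finitely many earlier values of $(Y^n,\int\mu^n dt)$, and pass to the limit. A monotone class argument and right continuity give the submartingale property. Applying this to $\pm F$ with $\gamma_{jk}=\pm\mathcal G_kF$, for compactly supported test functions $F$, shows that the limit is a relaxed process. ∎
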